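# Maintaining Approximately Proportional Committees with Dynamic Candidates and Voters

Claude

*Autonomous unpublished manuscript*

## Abstract

A proportional committee can lose its proportionality when candidates or voters come and go. We ask how many of its $k$ members must be replaced per update, where an update may insert or delete one candidate and add or remove up to $n/k$ of the $n$ voters. Our main result is a black-box reduction to the static problem. It applies to rank-JR, local stability, proportional fairness in clustering, EJR+, and the core with additive utilities. Any quota that a static rule guarantees for one of these axioms can be maintained up to a factor $1+\varepsilon$ with amortized $O(\varepsilon^{-4}\log^2k)$ changes. With a factor $2+\varepsilon$, the bound holds in every step. For the core, utilities are also relaxed by $1+\varepsilon$.

For ranked ballots, the dependence on $k$ is optimal. Rank-JR needs $\Omega(\log^2 k)$ amortized changes under candidate deletions for quota factors up to $1.1$, and under arrivals of $n/k$ voters for every constant factor. Under deletions, no constant factor is achievable with constantly many changes. Finally, exact rank-JR needs $\Omega(k)$ amortized changes, which answers a question of Dong and Peters (2025).

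## 1. Committees in Changing Elections

Many platforms show their users a small slate of items that is meant to represent all of them. A civic participation website, for instance, displays a few comments out of thousands. Multiwinner voting tells us how to choose such a slate once. However, comments are posted and retracted, users join and leave, and a slate that is rebuilt after each event is of little use.

Dong and Peters (2025) initiated the study of keeping a committee proportional with few changes while the candidate set varies. They treat ranked, metric, and approval preferences by separate methods. For ranked ballots with deletions, all their results are negative. They show that rank-JR needs $\Omega(\sqrt k)$ amortized changes and ask whether $O(\sqrt k)$ suffice. They also leave changing electorates open, noting that the quota $n/k$ then moves as well.

Behind these problems lies a more general question: how much of the proportionality that is achievable in a static election survives when the committee may only change slowly?

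**Our Results** For five axioms, covering all three settings, almost all of it survives. We turn any static rule into a deterministic dynamic algorithm with amortized $O(\varepsilon^{-4}\log^2k)$ changes (Theorem 3.1). It loses a factor $1+\varepsilon$ in the quota, and for the core also in the utilities. With a quota loss of $2+\varepsilon$, the bound holds in the worst case. Both candidates and voters may change, the latter by up to $n/k$ per step.

For rank-JR we prove a matching lower bound (Theorem 4.2). The optimal amortized number of changes per candidate deletion is therefore $\Theta(\log^2k)$ for each fixed quota factor in $(1,1.1]$. If steps of $n/k$ voters are allowed, the same holds for each fixed factor above $1$. Moreover, no constant factor admits a constant number of changes per deletion. At factor exactly $1$, the answer jumps to $\Theta(k)$ (Theorem 4.4). This settles Open Question 3 of Dong and Peters in the negative.

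**Further Related Work** Do et al. (2022) study irrevocable online committee selection. Kehne et al. (2025) give low-recourse rules for changing approval ballots. Dong et al. (2025) and Dong and Peters (2026) connect proportional committees of one fixed election by single swaps.

Approximately stable committees exist by a result of Jiang et al. (2020), with later progress by Charikar et al. (2025) and Song et al. (2025). Our Lemma 3.2 follows this line. It rounds a Lindahl-type equilibrium, as do Munagala et al. (2022) and Song and Nguyen (2026), and recurses on unsatisfied voters, as do Jiang et al. We additionally use the prices to bound the harm done by deletions. Setting aside a robust part before calling a static algorithm is an idea from robust submodular maximization (Orlin et al., 2018). Our merging schedule is the logarithmic method of Bentley and Saxe (1980), in the worst-case form of Overmars and van Leeuwen (1981).

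## 2. Model and Notation

**Static Framework** An election has a set $N$ of $n\ge1$ voters and a finite set $C$ of at least $k$ candidates. A committee is a set $W\subseteq C$ of size $k$. For a function $p$ on candidates, we write $p(X)=\sum_{c\in X}p(c)$.

Voters have either strict *rankings* or *additive utilities* $u_i\ge0$. Approval ballots are utilities in $\{0,1\}$. In *clustering*, voters rank candidates by a pseudometric $d$, with ties broken in a fixed order, and $d(i,W)=\min_{c\in W}d(i,c)$.

Let $\alpha,\beta,\gamma\ge1$. We call $\alpha$ the *quota factor*. A committee $W$ satisfies

- *$\alpha$-rank-JR* (Brill and Peters, 2023) if for all $c$ and $r$, fewer than $\alpha n/k$ voters have $c$ but no member of $W$ among their top $r$;
- *$\alpha$-local stability* (Aziz et al., 2017) if for all $c$, fewer than $\alpha n/k$ voters rank $c$ above all of $W$;
- *$(\alpha,\gamma)$-proportional fairness* (Chen et al., 2019) if for all $c$, fewer than $\alpha n/k$ voters have $\gamma\, d(i,c)<d(i,W)$;
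- *$\alpha$-EJR+* (Brill and Peters, 2023) if for all $c\notin W$ and integers $\ell\ge1$, fewer than $\alpha\ell n/k$ voters approve $c$ and have $u_i(W)<\ell$;
- the *$(\alpha,\beta)$-core* if for all nonempty $T\subseteq C$, fewer than $\alpha|T|n/k$ voters have $u_i(T)>\beta u_i(W)$.

**Online Algorithms** Fix $k\ge2$. The algorithm sees elections $(N_t,C_t)$, $t=0,1,\dots$, one at a time, and outputs committees $W_t\subseteq C_t$. Let $n_t=|N_t|$. In step $t$, at most one candidate is inserted or deleted, and at most $n_{t-1}/k$ voters join or leave. Preferences do not change, and a returning voter or candidate counts as new. If the voters are fixed and candidates are only inserted (only deleted), the sequence is *incremental* (*decremental*).

Step $t$ makes $|W_t\setminus W_{t-1}|$ *changes*. An algorithm makes *amortized* $R$ changes if, for every $t$, its first $t$ steps make at most $tR$ changes.

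## 3. A General Algorithm

In this section, we present our reduction and the part of its analysis that is common to all axioms. Sections 4 to 6 complete the proof for each setting.

**Theorem 3.1.** *Let $f$ be a static rule that satisfies one of the five axioms with quota factor $\alpha$, for all committee sizes and all subsets of the voters and candidates. For every $\varepsilon\in(0,1]$, there are deterministic online algorithms that satisfy this axiom*

1. *with quota factor $(1+\varepsilon)\alpha$ and amortized $O(\varepsilon^{-4}\log^2k)$ changes;*
2. *with quota factor $(2+\varepsilon)\alpha$ and $O(\varepsilon^{-4}\log^2k)$ changes in every step.*

*The parameter $\gamma$ is unchanged, and $\beta$ becomes $(1+\varepsilon)\beta$. Each step takes polynomial time plus at most one call to $f$.*

The difficulty is that one deletion can hurt every voter. We therefore first elect a small *reserve*, which ensures that each deletion does little harm in total, and run $f$ on the other candidates. Harmed voters and new voters are then served by small *patches*.

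**Insured Sets** When we work on a candidate set $C$, a ranking voter is given utility $2^{-r}$ for her $r$-th choice in $C$. Prices $p_i\colon C\to\mathbb R_{\ge0}$ *insure* a set $Z\subseteq C$ for voter $i$ if there is a rate $\tau_i\ge0$ with

- **I1** $u_i(c)\le\tau_i\,p_i(c)$ for all $c\in C\setminus Z$ with $p_i(c)<1$;
- **I2** $u_i(Z\setminus X)\ge\tau_i\,(1-p_i(X))$ for all $X\subseteq C$.

Prices are zero outside $C$. We prove the following lemma in Appendix A.

**Lemma 3.2.** *There is an absolute constant $K\ge1$ with the following property. Given voter weights $w_i\ge0$ and $\theta>0$, one can compute in polynomial time a set $Z\subseteq C$ and prices insuring $Z$ for every voter, such that $|Z|\le K\sum_iw_i/\theta$ and $\sum_iw_ip_i(c)\le\theta$ for all $c\in C$.*

If $p_i$ insures $Z$ and $X\subseteq C$ has $p_i(X)<1$, then
$$u_i(X\setminus Z)\le p_i(X)\,u_i(Z\setminus X).\tag{1}$$
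To see this, let $a=p_i(X\setminus Z)$ and $b=p_i(X\cap Z)$. Then $u_i(X\setminus Z)\le\tau_ia$ by I1, and $u_i(Z\setminus X)\ge\tau_i(1-b)$ by I2 applied to $X\cap Z$. Finally, $a\le(a+b)(1-b)$ because $a+b<1$.

A ranking voter values each candidate more than all lower-ranked candidates together. For her, (1) thus implies:
$$\text{each member of }X\setminus Z\text{ is ranked below some member of }Z\setminus X.\tag{2}$$

To treat all axioms at once, we say that voter $i$ *complains* about $W$ with a vector $x$ over the current candidates in each of the following cases:

- (a) $i$ is additive, $x=\mathbf 1_T$, and $u_i(T)>u_i(W)$;
- (b) $i$ has a ranking, $x=\mathbf 1_T$, and she ranks some member of $T\setminus W$ above all of $W\setminus T$;
- (c) $i$ has an approval ballot, $x=\ell\,\mathbf 1_{\{c\}}$, she approves $c\notin W$, and $u_i(W)<\ell$.

Let $\|x\|$ be the sum of the entries of $x$. Each of our axioms requires that certain groups, whose members all complain with the same $x$, have size less than $\alpha\|x\|n/k$.

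**Lemma 3.3.** *Let $p_i$ insure $Z\subseteq C$, let $C'$ be a later candidate set, and let $D=C\setminus C'$. Suppose that $W\subseteq C'$ contains $Z\cap C'$ and $C'\setminus C$. If $i$ complains about $W$ with $x$, then $\langle p_i,x\rangle\ge1-p_i(D)$.*

*Proof.* In cases (a) and (b), let $X=(T\cap C)\cup D$. Then $T\setminus W\subseteq X\setminus Z$ and $Z\setminus X\subseteq W\setminus T$. If $p_i(X)<1$, then (1) or (2) contradicts the complaint. Hence $p_i(T)+p_i(D)\ge1$.

In case (c), we have $c\in C\setminus Z$, and we may assume $p_i(c)<1$ and $p_i(D)<1$. Then $\tau_ip_i(c)\ge1$ by I1, and $\ell>u_i(Z\setminus D)\ge\tau_i(1-p_i(D))$ by I2. Multiplying the latter by $p_i(c)$ gives the claim. $\square$

**Epochs** We use the parameters
$$\eta=\frac{\varepsilon}{40},\quad L=\lfloor\log_2k\rfloor+1,\quad\Lambda=\frac K{\eta^2}+5,\quad\rho=\Big\lceil\frac{3K\Lambda L}{\eta}\Big\rceil,\quad h=\Big\lfloor\frac{\eta k}{12\rho}\Big\rfloor .$$
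If $h=0$, then $k=O(\varepsilon^{-4}\log k)$, and running $f$ in every step proves the theorem. So assume $h\ge1$, which implies $\eta k\ge1$. Let $k'=\lceil(1-4\eta)k\rceil$ for the first algorithm and $k'=\lceil(\frac12-4\eta)k\rceil$ for the second.

An *epoch* starts at every multiple $s$ of $h$ and lasts at most $2h\le\eta k$ steps. Throughout it, $(1-\eta)n_s\le n_t\le2n_s$. Let $q=n_s/k$. At time $s$, we compute two sets.

- The *reserve* $Z$, with prices $p_i$, comes from Lemma 3.2 with unit weights and $\theta=Kq/\eta$. Thus $|Z|\le\eta k$.
- The *base* $F$ is the committee of size $k'$ that $f$ selects for the voters $N_s$ and the candidates $C^\circ=C_s\setminus Z$. If $|C^\circ|<k'$, we set $F=C^\circ$.

Let $D_t=C_s\setminus C_t$. A voter $i\in N_t$ is *intact* at time $t$ if $i\in N_s$ and $p_i(D_t)<\eta$. Otherwise she is *exposed*.

**Lemma 3.4.** *During an epoch, one can maintain sets $P_t$ with $C_t\setminus C_s\subseteq P_t\subseteq C_t$, $P_s=\emptyset$, $|P_t|\le2\eta k$, and $|P_t\setminus P_{t-1}|\le L\rho+1$, such that the following holds. For every $x$ and every $W$ with $P_t\subseteq W\subseteq C_t$, at most $\eta q\|x\|$ exposed voters complain about $W$ with $x$.*

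*Proof.* Let $c_t$ be the candidate deleted in step $t$. If there is none, all terms involving $c_t$ are zero. For $i\in N_t$, set $a_t(i)=1$ if $i$ joins in step $t$, set $a_t(i)=p_i(c_t)/\eta$ if $i\in N_s$, and set $a_t(i)=0$ otherwise. Then $\sum_ia_t(i)\le(2+K/\eta^2)q$. Every voter who is exposed at time $t$ has $\sum_{t'\in(s,t]}a_{t'}(i)\ge1$.

Consider the dyadic intervals $I=(s+y2^j,\,s+(y+1)2^j]$ for integers $j,y\ge0$. We call $j$ the level of $I$, write $e(I)$ for its last step, and set $r(I)=e(I)+2^j-1$. Let $I^+$ be the interval of level $j+1$ containing $I$. At time $t$, we call $I$ *live* if $e(I)\le t<r(I^+)$, and *active* if $r(I)\le t<r(I^+)$.

Since $r(I^+)-e(I)<3\cdot2^j$, at most three intervals per level are live at any time. Only levels with $2^j\le2h$ occur, so at most $3L$ intervals are live. Further, the active intervals partition $(s,t]$. Indeed, they lie in $(s,t]$, and along the chain of intervals containing a step $t'\in(s,t]$, the value of $r$ starts at $t'$ and strictly increases.

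At time $e(I)$, we compute a *patch* $Z^I$ with prices $p^I_i$. For this, we apply Lemma 3.2 to the current election with $\theta=\eta q/(3L)$ and weights $w^I_i=\sum_{t\in I}b_t(i)$. Here, for $i\in N_t$, the number $b_t(i)$ is
$$a_t(i)+\sum_{I'\text{ live at time }t-1}w^{I'}_i\,p^{I'}_i(c_t),$$
rounded up to a multiple of $1/k$. The rounding only serves to keep the numbers short. All quantities are zero for absent voters. Thus, weight that a deletion destroys in an old patch is passed on to a new one.

We have $\sum_ib_t(i)\le(2+K/\eta^2)q+3L\theta+2q\le\Lambda q$. Hence a patch of level $j$ has size at most $\rho2^j$. We *install* up to $\rho$ of its members in each of the steps $e(I),\dots,r(I)$, so active patches are fully installed.

Let $P_t$ consist of $C_t\setminus C_s$ and the installed, undeleted members of the live patches. Then $|P_t|\le2h+12\rho h\le2\eta k$. At most one patch per level is being installed at a time, so $|P_t\setminus P_{t-1}|\le L\rho+1$.

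Now let an exposed voter $i$ complain with $x$. Lemma 3.3 applies to each active patch and gives
$$\sum_{I\text{ active}}w^I_i\langle p^I_i,x\rangle\ \ge\ \sum_{I\text{ active}}w^I_i-\sum_{I\text{ active}}w^I_i\,p^I_i(C_{e(I)}\setminus C_t).$$
The first sum on the right equals $\sum_{t'\in(s,t]}b_{t'}(i)$. An active interval has been live since time $e(I)$, so the second sum is at most $\sum_{t'\in(s,t]}(b_{t'}(i)-a_{t'}(i))$. The left side is therefore at least $1$. Summed over all voters, it is at most $3L\theta\|x\|=\eta q\|x\|$. $\square$

**The Algorithms** Each algorithm maintains a set $Q_t\subseteq C_t$ of at most $k$ required candidates. It forms $W_t$ from $(W_{t-1}\cap C_t)\cup Q_t$ by dropping unrequired members or adding one arbitrary candidate. This makes at most $|Q_t\setminus Q_{t-1}|+1$ changes. An epoch requires the set $P_t\cup((Z\cup F)\cap C_t)$, which has size at most $k'+3\eta k$.

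In the first algorithm, this size is at most $k$. The epoch starting at $s$ is *in charge* during $[s,s+h)$, and $Q_t$ is the set it requires. Switching epochs costs at most $k$ changes every $h$ steps.

In the second algorithm, the size is at most $k/2$, so two epochs fit into $Q_t$. The epoch starting at $s$ keeps its set $P_t$ in $Q_t$ during $[s,s+2h)$. It adds the undeleted members of $Z\cup F$ in steps $s+1,\dots,s+h$, at most $\lceil k/h\rceil$ at a time. It is in charge during $[s+h,s+2h)$. The first epoch is installed at time $0$ and is in charge from then until time $2h-1$.

The number of changes is $O(L\rho+k/h)=O(\varepsilon^{-4}\log^2k)$, amortized in the first case and per step in the second.

**What Remains to Be Shown** Fix a time $t$, let $W=W_t$, and consider the epoch in charge. By construction,
$$C_t\setminus W\subseteq C^\circ\setminus F.\tag{3}$$
If $F=C^\circ$, then $W=C_t$ and nobody complains. So we may assume that $F$ was selected by $f$. Consider a group whose size the axiom bounds, and let $x$ be its common complaint. It suffices to prove that
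$$\text{fewer than }(1+\eta)\,\alpha\|x\|\,n_s/k'\text{ members of the group are intact.}\tag{4}$$
Indeed, by Lemma 3.4 the group then has size less than
$$\frac{(1+\eta)k/k'+\eta}{1-\eta}\cdot\alpha\|x\|\frac{n_t}k .$$
As $\eta\le1/40$, the first factor is at most $1+8\eta\le1+\varepsilon$ for the first algorithm and at most $2+27\eta\le2+\varepsilon$ for the second.

Before proving (4), we note that a constant quota factor needs no static rule and no loss in utility.

**Proposition 3.5.** *There is an absolute constant $\alpha_0$ and a deterministic polynomial-time algorithm that makes $O(\log^2k)$ changes in every step and satisfies $\alpha_0$-local stability for rankings and the $(\alpha_0,1)$-core for additive utilities.*

*Proof.* Run the second algorithm with $\varepsilon=1$ and $F=\emptyset$. By Lemma 3.3, an intact voter who complains with $x$ has $\langle p_i,x\rangle\ge1/2$. There are at most $2Kq\|x\|/\eta$ such voters. With Lemma 3.4, only $O(\|x\|n_t/k)$ voters complain with $x$. If $h=0$, we instead elect in each step a superset of the set from Lemma 3.2 with unit weights and $\theta=Kn_t/k$, and apply Lemma 3.3 with $D=\emptyset$. $\square$

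## 4. Ordinal Preferences

We first finish the upper bound for rankings. We then show that it is tight, and finally turn to exact rank-JR.

*Proof of Theorem 3.1 for rank-JR and local stability.* Let $i$ be intact. By (2) with $X=D_t$,
$$i\text{ ranks each deleted member of }C^\circ\text{ below some member of }W.\tag{5}$$
Let $U_i$ be the set of candidates in $C_t$ that $i$ ranks above all of $W$. By (3), $U_i\subseteq C^\circ\setminus F$. By (5), a member of $C^\circ$ ranked above a member of $U_i$ is undeleted, and so lies in $U_i$. Hence $U_i$ is a prefix of her ranking of both $C_t$ and $C^\circ$.

Thus, if $i$ ranks $c$ above all of $W$, she ranks it above all of $F$. If her top $r$ in $C_t$ avoid $W$, they are also her top $r$ in $C^\circ$ and avoid $F$. In both cases, the guarantee of $f$ gives (4). $\square$

The expanding approvals rule (Aziz and Lee, 2020) runs in polynomial time and satisfies $1$-rank-JR (Brill and Peters, 2023).

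**Corollary 4.1.** *For every fixed $\alpha>1$, a polynomial-time algorithm maintains $\alpha$-rank-JR with amortized $O(\log^2k)$ changes. For $\alpha>2$, the bound holds in every step.*

**Approximate Rank-JR** Our lower bounds also hold in expectation for randomized algorithms that always satisfy the axiom, on sequences that do not depend on their random choices.

**Theorem 4.2.** *Fix $\alpha\ge1$ and $R>0$, and let $k$ be sufficiently large. Every online algorithm satisfying $\alpha$-rank-JR makes*

1. *$\Omega(k\log^2k)$ changes on some decremental sequence of at most $k$ steps, provided that $\alpha\le1.1$;*
2. *$\Omega(k\log^2k)$ changes on some sequence of at most $k$ steps in which the candidates are fixed and voters only join;*
3. *more than $R$ changes per step, on average, on some decremental sequence.*

All three parts use one gadget. In it, every round threatens recent voters on $\log k$ time scales, whereas a single elected candidate helps substantially on only a constant number of scales.

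Let $m\ge16$ be a multiple of $4$, let $H=\sum_{a=1}^{m/4}1/a$, and let $B\ge H^2$ be an integer. Choose an integer $g\ge B$ such that $\sigma_a=2g/(aH)$ is an integer for all $a\le m/4$, and set $\sigma_a=0$ for $a>m/4$. Then $\sigma_a\le g$ and $\sum_a\sigma_a=2g$.

The gadget has $m$ rows, each consisting of $B$ *batches* of $g$ voters. Its candidates, which we identify with their sets of supporters, are of two kinds.

- For each $t\in\{m/4,\dots,m\}$, take every voter set that consists of exactly $\sigma_a$ voters from row $t-a+1$ for each $a\le m/4$. Each such set is a *regular* candidate of *quality* $t$.
- *Fillers* have a quality and a single supporter. We add them so that, for each $t$, all voters support equally many candidates of quality $t$.

The *list* of a voter orders the candidates she supports by decreasing quality. Thus, for each $t$, the candidates of quality at least $t$ fill the same initial positions in all lists.

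A *play* starts with a set $V_0$ of gadget candidates and has $m$ rounds. In round $t$, a batch $S_t$ is drawn uniformly and independently from row $t$. A player, who does not know later draws, then chooses $V_t\supseteq V_{t-1}$. A voter is *served* in round $t$ if she supports a member of $V_t$ of quality at least $t$. The play is *valid* if, in each round $t$, every regular candidate of quality $t$ has fewer than $g$ unserved supporters in $S_1\cup\dots\cup S_t$.

**Lemma 4.3.** *If the play is always valid, then*
$$\mathbb E|V_m\setminus V_0|\ \ge\ \frac{H^2}{12}\Big(\frac{3m}4-\frac{4\,\mathbb E|V_0|}B\Big).$$
*In particular, $\mathbb E|V_m\setminus V_0|\ge mH^2/48$ if $\mathbb E|V_0|\le mB/8$.*

*Proof.* Fix a round $t\ge m/4$, and let $\phi_a$ be the served fraction of $S_{t-a+1}$. Some regular candidate of quality $t$ contains, for each $a$, at least $\min\{\sigma_a,(1-\phi_a)g\}\ge\sigma_a(1-\phi_a)$ unserved voters of this batch. Validity thus gives $\sum_a\sigma_a\phi_a>g$.

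For $c\in V_m$, let $t_c$ be the first index with $c\in V_{t_c}$, and let $\kappa_c$ be its quality. Summing over the rounds yields
$$\frac{3m}4\,g\ \le\ \sum_{c\in V_m}\ \sum_{t=t_c}^{\kappa_c}\ \sum_{j=1}^{t}\sigma_{t-j+1}\frac{|c\cap S_j|}g .$$
We split the contribution of each $c$ into two parts.

*Rows $j>t_c$.* These contribute at most $2\sum_{j>t_c}|c\cap S_j|$. Their batches are drawn after $c$ is chosen, so the conditional expectation is at most $2|c|/B\le4g/B$.

*Rows $j\le t_c$.* For $c\in V_0$, there are none. For a filler, they contribute at most $2\le8g/H^2$. For a regular candidate with $z=\kappa_c-t_c\ge0$, substitute $a=t_c-j+1$ and $y=t-j+1$. Since $|c\cap S_j|\le\sigma_{a+z}$, the contribution is at most
$$\frac{4g}{H^2}\sum_{a\ge1}\ \sum_{y=a}^{a+z}\frac1{y\,(a+z)} .$$
Each $y\le z+1$ occurs in $y$ terms of size at most $1/(y(z+1))$, so these terms sum to at most $1$. Each $y>z+1$ occurs in $z+1$ terms of size at most $1/y^2$, so these also sum to at most $1$. The contribution is hence at most $8g/H^2$.

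Altogether, $3m/4\le4\,\mathbb E|V_m|/B+8\,\mathbb E|V_m\setminus V_0|/H^2$. The lemma follows from $B\ge H^2$. $\square$

*Proof of Theorem 4.2.* Candidates not mentioned in a ranking come last, in any order. We add $k$ dummy candidates so that enough candidates always remain.

In each construction, $\alpha n/k\le g$ holds throughout, and after round $t$ the rankings of the voters in $S_1,\dots,S_t$ begin with their lists. Let $V_t$ be the set of gadget candidates that were in the committee at some time between the start of the play and the end of round $t$. Then $\alpha$-rank-JR makes the play valid, and the algorithm makes at least $|V_m\setminus V_0|$ changes during it. It suffices to bound the expected number of changes on a random sequence.

*Part 1.* Let $B=\lceil(1+\ln k)^2\rceil$ and $m=4\lfloor k/(4.4B)\rfloor$. For large $k$, we have $H=\Theta(\log k)$, $B\ge H^2$, and $1.1\,mB\le k\le1.105\,mB$. The electorate consists of the $gmB$ gadget voters, so $\alpha n/k\le g$.

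Each batch has its own *guard*, a candidate that its voters rank first, directly above their lists. Every undeleted guard must be elected. In round $t$, we delete the guard of $S_t$ if it is still present.

We run $\lfloor B/50\rfloor$ independent plays in succession. They delete at most $mB/50\le k$ guards. At the start of each play, $|V_0|\le k-0.98\,mB\le mB/8$. By Lemma 4.3, the expected number of changes is at least $\lfloor B/50\rfloor\, mH^2/48=\Omega(k\log^2k)$.

*Part 2.* Let $A=\lceil2\alpha\rceil$, $m=4\lfloor k/(4A)\rfloor$, and $B=\lceil H^2\rceil$, and take $g$ divisible by $A$. Start with all gadget candidates and with $n_0=kg/A$ additional voters, whose rankings are arbitrary. In round $t$, the batch $S_t$ joins, in $A$ steps of $n_0/k$ voters each.

There are $Am\le k$ steps and never more than $2n_0$ voters, so $\alpha n/k\le g$. For large $k$, we have $|V_0|\le k\le mB/8$. Lemma 4.3 gives $mH^2/48=\Omega(k\log^2k)$ expected changes.

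*Part 3.* We may assume that $\alpha$ is an integer. We nest $J=16\alpha$ gadgets $G_1,\dots,G_J$, so that the initial committee cannot prepare for all of them. Let $G_j$ have parameters $m_j,H_j,B_j,g_j$. All batches have size $g=g_1\cdots g_J$. To place $G_j$ on such batches, we replace each of its voters by $g/g_j$ voters with the same list. This affects neither validity nor the number of candidates.

A level-$0$ *block* is a batch with its guard. A level-$j$ block is an $m_j\times B_j$ array of level-$(j-1)$ blocks. In addition, for each index $y$, it has a copy of $G_j$ placed on the $y$-th batches of these sub-blocks. The number $\nu_{j-1}$ of candidates in a level-$(j-1)$ block depends only on $G_1,\dots,G_{j-1}$. We can therefore choose the gadgets in order so that $H_j^2>48R\,\nu_{j-1}$. Each voter ranks her guard first, followed by her lists in $G_1,\dots,G_J$.

For large $k$, we take disjoint level-$J$ blocks whose total number $b$ of batches satisfies $\alpha b\le k\le2\alpha b$. Then $\alpha n/k\le g$. For some $j$, the initial committee contains in expectation at most $k/J\le b/8$ candidates from copies of $G_j$. There are $M=b/(m_jB_j)$ such copies.

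In round $t$, we pick a random sub-block from row $t$ of every level-$j$ block and delete all its candidates. This induces a valid play in each copy of $G_j$. Summing Lemma 4.3 over the copies gives at least $Mm_jH_j^2/48$ expected changes. There are at most $Mm_j\nu_{j-1}$ deletions, so the ratio exceeds $R$. $\square$

These bounds carry over to $\alpha$-local stability, which implies $\alpha$-rank-JR. They also carry over to the $(\alpha,\beta)$-core for every $\beta$. For this, give each voter utility $(\beta+1)^{-r}$ for her $r$-th choice in $C_0$, so that the core implies $\alpha$-local stability. In particular, Part 2 shows that the number of changes in Proposition 3.5 is asymptotically optimal.

**Exact Rank-JR** Without slack in the quota, no algorithm is asymptotically better than recomputing the committee in every step. Our construction builds on the one behind the $\Omega(\sqrt k)$ bound of Dong and Peters (2025), which also uses a common candidate for whom no seat is left.

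**Theorem 4.4.** *For every $k\ge8$, there are an incremental and a decremental sequence of $2\lfloor k/4\rfloor$ steps on which every sequence of $1$-rank-JR committees makes at least $(k-7)/8$ changes per step on average.*

*Proof.* First let $k=4q$. There are $2q$ *teams* of $q-1$ voters each. Further, for each $j\in\{0,\dots,q\}$, there is a *pool* of voters $v_{j,1},\dots,v_{j,2q}$, split into two halves of size $q$. Hence $n=4q^2$ and $n/k=q$. The voters have the following lists.

- The voters of team $y$ have candidate $b_{j,y}$ in position $q+1-j$, for each $j$.
- Voter $v_{j,y}$ has $b_{j,y}$ in position $q+1-j$ and private fillers in the other positions up to $q+1$. Position $q+2$ holds a candidate specific to her half. Position $q+3$ holds a candidate $z$ common to all pools.

Each half also has a guard, which its voters rank above their lists. All other candidates come last. Let $E_j$ be the election in which the guards of pools $0,\dots,j$ are absent. For a half $Y$, let $C(Y)$ be the union of the first $q+2$ list entries of its voters.

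A rank-JR committee $W$ for $E_j$ must meet each of the following sets:

- the singleton of each of the $2(q-j)$ remaining guards;
- the set $C(Y)$ for each of the $2j$ halves $Y$ of pools $0,\dots,j-1$;
- for each of the $2q$ teams $y$, the union of the first $q+1-j$ entries of team $y$ and of $v_{j,y}$. This set consists of $b_{j,y},\dots,b_{q,y}$ and fillers of $v_{j,y}$.

These are $k$ pairwise disjoint sets. So $W$ contains exactly one member of each and nothing else. In particular, it contains neither $z$ nor an entry in position $q+2$ of pool $j$.

Apply rank-JR to $z$ with $r=q+3$. At least $q+1$ voters of pool $j$ must have a member of $W$ in their list, and hence among their first $q+1$ entries. These entries are disjoint across the pool. So $W$ has at least $q+1$ members in $C(Y)\cup C(Y')$, where $Y,Y'$ are the halves of pool $j$. For $j<q$, a rank-JR committee for $E_{j+1}$ has exactly two members there. The two committees thus differ in at least $q-1$ seats.

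Passing from $E_0$ through $E_1,E_2,\dots$ to $E_q$ takes $2q$ deletions and at least $q(q-1)$ changes. The reversed sequence is incremental. For general $k$, let $q=\lfloor k/4\rfloor$ and add $k-4q$ groups of $q$ voters, each with its own new top candidate. Each group forces one more seat, and the argument is unchanged. Finally, $(q-1)/2\ge(k-7)/8$. $\square$

## 5. Proportional Clustering

Next, we consider metric preferences, where the argument for rankings applies almost directly.

*Proof of Theorem 3.1 for proportional fairness.* Let $i$ be intact with $\gamma\,d(i,c)<d(i,W)$. Then $c\notin W$, so $c\in C^\circ$ by (3). Each member of $F$ lies in $W$ or, by (5), is at least as far from $i$ as some member of $W$. Hence $\gamma\,d(i,c)<d(i,F)$, and the guarantee of $f$ gives (4). $\square$

Greedy Capture runs in polynomial time and satisfies $(1,1+\sqrt2)$-proportional fairness (Chen et al., 2019).

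**Corollary 5.1.** *For every $\varepsilon\in(0,1]$, a polynomial-time algorithm maintains $(1+\varepsilon,1+\sqrt2)$-proportional fairness with amortized $O(\varepsilon^{-4}\log^2k)$ changes.*

This is incomparable to the algorithm of Dong and Peters (2025). Theirs keeps the exact quota and makes one swap per step, but has $\gamma=2+\sqrt5$ and needs a fixed electorate.

## 6. Approval and Additive Preferences

Finally, we turn to voters who benefit from several committee members at once.

*Proof of Theorem 3.1 for EJR+ and the core.* Let $i$ be intact. By (1) with $X=D_t$, we have $u_i(D_t\setminus Z)\le\eta\,u_i(W)$. Therefore
$$u_i(F)\le u_i(W\cap C^\circ)+\eta\,u_i(W).\tag{6}$$

For EJR+, suppose that $i$ approves $c\notin W$ and has $u_i(W)\le\ell-1$. Then $c\in C^\circ\setminus F$ by (3). By (6), $u_i(F)<\ell'$, where $\ell'=\lfloor(1+\eta)(\ell-1)\rfloor+1\le(1+\eta)\ell$. The guarantee of $f$ for $c$ and $\ell'$ gives (4).

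For the core, suppose that $u_i(T)>(1+\eta)\beta u_i(W)$. By (3), $T\setminus C^\circ\subseteq W\setminus C^\circ$. Using $\beta\ge1$ and (6), we obtain
$$u_i(T\cap C^\circ)>\beta\big((1+\eta)u_i(W)-u_i(W\setminus C^\circ)\big)\ge\beta\,u_i(F).$$
The guarantee of $f$ for $T\cap C^\circ$ gives (4). This completes the proof of Theorem 3.1. $\square$

For approval ballots, committees satisfying $1$-EJR+ (Brill and Peters, 2023) and committees in the $(1,1)$-core (Becker et al., 2026) always exist and can be computed in polynomial time.

**Corollary 6.1.** *For approval ballots and every $\varepsilon\in(0,1]$, each of $(1+\varepsilon)$-EJR+ and the $(1+\varepsilon,1+\varepsilon)$-core can be maintained in polynomial time with amortized $O(\varepsilon^{-4}\log^2k)$ changes. With quota factor $2+\varepsilon$, the bound holds in every step.*

## 7. Conclusion and Open Questions

For five proportionality axioms, we showed that a small relaxation lets any static guarantee be maintained with $O(\log^2k)$ amortized changes. Table 1 summarizes the resulting picture for rank-JR.

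| Fixed quota factor | Candidate updates | Candidate and voter updates |
|---|---|---|
| $\alpha=1$ | $\Theta(k)$ | $\Theta(k)$ |
| $1<\alpha\le1.1$ | $\Theta(\log^2k)$ | $\Theta(\log^2k)$ |
| $\alpha>1.1$ | $\omega(1)$ and $O(\log^2k)$ | $\Theta(\log^2k)$ |

*Table 1.* Optimal amortized number of changes for $\alpha$-rank-JR. A voter update involves up to $n/k$ voters. The lower bounds in the middle column use only deletions.

Our lower bounds do not apply to approval ballots or to metric preferences, and we have not optimized the dependence on $\varepsilon$. For rankings, two gaps remain.

**Open Question 1.** *Does $\alpha$-rank-JR need $\Omega(\log^2k)$ amortized changes per candidate deletion for every constant $\alpha$?*

**Open Question 2.** *For $1<\alpha\le2$, can $\alpha$-rank-JR be maintained with polylogarithmically many changes in every step?*

## A. Missing Proofs for Section 3

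*Proof of Lemma 3.2.* Voters of weight zero get $p_i\equiv1$ and $\tau_i=0$, so assume that all weights are positive. Let $w=\sum_iw_i$. Let $\delta$ be the smallest positive utility of any voter for any candidate, or $1$ if there is none. Let $\Gamma=\{\delta,2\delta,4\delta,\dots\}$, ending at the first value that is at least $\delta+\max_iu_i(C)$. For $\tau>0$, define the truncated utility $v_{i\tau}(c)=\min\{1,u_i(c)/\tau\}$, which is nonincreasing in $\tau$.

We use a linear program of polynomial size. The variable $x_c$ selects candidate $c$, the variables $z_{i\tau}$ select a rate $\tau\in\Gamma$ for voter $i$, and the $m_{i\tau c}$ are payments. All variables are nonnegative and satisfy
$$x_c\le1,\qquad\sum_\tau z_{i\tau}=1,\qquad x_{i\tau c}\le z_{i\tau},\qquad\sum_\tau x_{i\tau c}\le x_c,\qquad m_{i\tau c}\le x_{i\tau c}\,v_{i\tau}(c),$$
as well as

- **L1** $\sum_cm_{i\tau c}\ge20z_{i\tau}$ for all $i$ and $\tau>\delta$;
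- **L2** $\sum_{i,\tau}w_im_{i\tau c}\le\theta$ for all $c$;
- **L3** $\sum_{i,\tau}w_i(z_{i\tau}-x_{i\tau c})\,v_{i\tau}(c)\le2\theta$ for all $c$;
- **L4** $\sum_cx_c\le42w/\theta$.

**Claim 1:** The program is feasible.

For $y\in[0,1]^C$, let $\xi_i>0$ solve
$$\delta/\xi_i+\sum_cy_c\,v_{i\xi_i}(c)=21 .$$
The left side is continuous in $(y,\xi_i)$ and decreases strictly from $\infty$ to $0$ in $\xi_i$. So $\xi_i$ is unique and continuous in $y$, and $\xi_i\le\delta+u_i(C)$. Let $\lambda_c=\sum_iw_iv_{i\xi_i}(c)$. Define $\varphi(\lambda)$ as $0$ on $[0,\theta/2]$, as $2\lambda/\theta-1$ on $[\theta/2,\theta]$, and as $\theta/\lambda$ on $[\theta,\infty)$. By Brouwer's theorem, there is a $y$ with $y_c=\varphi(\lambda_c)$ for all $c$.

Set $x_c=1$ if $\lambda_c\ge\theta$, and $x_c=y_c$ otherwise. Then
$$y_c\lambda_c\le\theta,\qquad(1-x_c)\lambda_c\le\theta,\qquad x_c\le2y_c\lambda_c/\theta,\qquad\sum_cy_c\lambda_c\le21w.\tag{7}$$
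For each $i$, let $\tau$ be the largest element of $\Gamma$ that is at most $\max\{\xi_i,\delta\}$. Then $v_{i\xi_i}\le v_{i\tau}\le2v_{i\xi_i}$. Set $z_{i\tau}=1$, $x_{i\tau c}=x_c$, and $m_{i\tau c}=y_cv_{i\xi_i}(c)$, and set her other variables to zero. If $\tau>\delta$, then $\delta/\xi_i<1$, which gives L1. Constraints L2 to L4 follow from (7).

**Claim 2:** From a feasible solution, we can compute in polynomial time a set $Z$ with $|Z|\le336w/\theta$ and prices with $\sum_iw_ip_i(c)\le8\theta$ for all $c$. These prices insure $Z$ for all voters except a set of weight at most $w/4$.

Let $\tau_i$ be a median of the distribution $(z_{i\tau})_\tau$. Write $v_i=v_{i\tau_i}$ and $m_{ic}=\sum_{\tau\ge\tau_i}m_{i\tau c}$. Then $m_{ic}\le x_cv_i(c)$. If $\tau_i>\delta$, then L1 gives $\sum_cm_{ic}\ge10$.

Let $Y=\{c:x_c\ge1/4\}$. Set $p_i(c)=m_{ic}$ for $c\in Y$, and $p_i(c)=v_i(c)$ otherwise. On $Y$, the price bound follows from L2. For $c\notin Y$, it follows from L3, because
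$$\sum_{\tau\le\tau_i}(z_{i\tau}-x_{i\tau c})\,v_{i\tau}(c)\ \ge\ \big(\tfrac12-x_c\big)v_i(c)\ \ge\ \tfrac14v_i(c).$$

Let $Z$ contain $Y$ and, independently, each other candidate $c$ with probability $x_c$. By L4, $\mathbb E|Z|\le168w/\theta$.

If $\tau_i=\delta$, then every $c\notin Z$ with $p_i(c)<1$ has $u_i(c)=0$, so $i$ is insured with rate $0$. If $\tau_i>\delta$, then I1 holds with rate $\tau_i$. Since $u_i\ge\tau_ip_i$, I2 also holds whenever $p_i(Z)\ge1$. For these voters, $p_i(Z)$ has mean $\mu_i\ge\sum_cm_{ic}\ge10$ and variance at most $\mu_i$. As $\mu_i/(\mu_i-1)^2<1/8$, the quantity
$$\Phi=\frac{\theta|Z|}{168w}+\frac8w\sum_{i:\,\tau_i>\delta}w_i\,\frac{(p_i(Z)-\mu_i)^2}{(\mu_i-1)^2}$$
has expectation at most $2$. It is a quadratic polynomial in independent indicators, so the method of conditional expectations finds an outcome with $\Phi\le2$. In this outcome, $|Z|\le336w/\theta$, and the voters with $\tau_i>\delta$ and $p_i(Z)<1$ have weight at most $w/4$. This proves Claim 2.

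To finish, we apply both claims in rounds $j=1,2,\dots$ to the voters who are not yet insured, with $\theta/(8\cdot2^j)$ in place of $\theta$. These voters have weight at most $w/4^{j-1}$. Every round insures at least one voter, so there are at most $n$ rounds. Each voter keeps the prices of the round that insured her, and we output the union of the selected sets.

Conditions I1 and I2 are preserved when $Z$ grows. The weighted prices of each candidate sum to at most $\sum_j\theta/2^j\le\theta$. The union has size at most
$$\sum_{j\ge1}\frac{336\cdot8\cdot2^j}{4^{j-1}}\cdot\frac w\theta=10752\,\frac w\theta,$$
so $K=10752$ works. $\square$
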